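\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd,booktabs,thmtools,thm-restate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Cred}{\mathcal{C}}
\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\opt}{\mathrm{opt}}

\title{Maximal Sets, Biorders and Belief Revision:\\ A Short Proof of the Representation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biorder-based revision accepts every input, but may return an inconsistent result. Booth and Varzinczak characterised it by seven postulates, for consistent belief sets over finitely many propositional atoms. Their completeness proof builds two ranking functions by a simultaneous recursion. We give a self-contained proof of the same theorem with no rankings, recursion or induction. For each valuation, take a maximal set of valuations from which it is selected. One application of Disjunctive Rationality shows that these sets form a chain, and hence define a biorder. One application of Disjunctive Overlap shows that this biorder generates the operator. The same chain gives short proofs for the interval order, $z$-transitive and transitive subclasses. It also gives the non-prioritised and credibility-limited characterisations, under the necessary proviso that contradictory inputs are rejected.
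\end{abstract}

\section{Introduction and Motivation}

In the AGM theory of belief revision~\cite{AGM}, the result of revising by a sentence can be described by selecting its best models under a total preorder~\cite{KM}. Booth and Varzinczak~\cite{BV} replace total preorders by \emph{biorders}, under which a consistent sentence may have no best model. This lets them describe an agent who cannot make sense of a surprising report on its own, but can once it comes with an explanation.

Their central result~\cite[Theorem~3]{BV} axiomatises the resulting \emph{biorder-based} (BOB) revision operators over a finite set of atoms. Their other eight characterisations all depend on it. To prove completeness, they define an increasing and a decreasing sequence of sets of valuations in terms of each other, read off two ranking functions, and recover the operator by examining the first stage at which the models of the input leave the decreasing sequence.

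Here we obtain the biorder in one step. We ask of each valuation~$v$ how far an input can be weakened while $v$ remains a model of the result. Disjunctive Rationality says that if $v$ is selected from a set~$A$ and $w$ from a set~$B$, then one of them is still selected from $A\cup B$. If neither set could be enlarged, one must therefore contain the other. This gives a chain of sets indexed by valuations, and such a chain is a biorder.

Section~\ref{sec:prelim} fixes notation and restates the postulates in terms of sets of valuations. Section~\ref{sec:bob} presents the main theorem, our construction, and three subclasses. Sections~\ref{sec:npr} and~\ref{sec:cl} show that the construction also serves for non-prioritised and credibility-limited revision. Section~\ref{sec:related} compares it with earlier arguments. The proofs are in the Appendix, where that of the main theorem comes first and relies on no outside result.

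\section{Formal Preliminaries and Conventions}\label{sec:prelim}

The setting, the postulates and the classes of operators are those of~\cite{BV}.

\subsection{Propositional Notation}

We work in a propositional language over finitely many atoms. We write $\U$ for the set of valuations, $\Mod{\cdot}$ for the models of a sentence or set of sentences, and $\Cn$ for classical consequence. Every subset of~$\U$ is $\Mod{\alpha}$ for some sentence~$\alpha$. A \emph{belief set} is a set of sentences closed under~$\Cn$. The initial belief set~$K$ is always consistent.

For a binary relation $\preceq$ on~$\U$ and $A\subseteq\U$, let
\[
\opt(A,\preceq)=\{v\in A\mid v\preceq u\text{ for all }u\in A\}.
\]
We omit $\preceq$ when it is clear. The relation is \emph{anchored on} $\Mod{K}$ if $\opt(\U)=\Mod{K}$. Directly from the definition,
\begin{equation}\label{eq:her}
\text{if }B\subseteq A,\text{ then }\opt(A)\cap B\subseteq\opt(B).
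\end{equation}

\subsection{Belief Revision}\label{sec:postulates}

An operator $\bullet$ assigns a set of sentences $K\bullet\alpha$ to each $K$ and~$\alpha$. It satisfies \emph{Closure} if $K\bullet\alpha$ is always a belief set, and \emph{Extensionality} if equivalent inputs give equal results. Such an operator is described, for each~$K$, by its \emph{selection function}
\[
f(\Mod{\alpha})=\Mod{K\bullet\alpha}.
\]
With $A=\Mod{\alpha}$ and $B=\Mod{\beta}$, the other five basic postulates read as follows.
\begin{center}
\small
\begin{tabular}{llll}
\toprule
Tautology & $K\bullet\top=K$ & $f(\U)=\Mod{K}$ & (T)\\
Success & $\alpha\in K\bullet\alpha$ & $f(A)\subseteq A$ & (S)\\
Inclusion & $K\bullet\alpha\subseteq\Cn(K\cup\{\alpha\})$ & $\Mod{K}\cap A\subseteq f(A)$ & (I)\\
Disjunctive Overlap & $K\bullet\alpha\cap K\bullet\beta\subseteq K\bullet(\alpha\lor\beta)$ & $f(A\cup B)\subseteq f(A)\cup f(B)$ & (DO)\\
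Disjunctive Rationality & $K\bullet(\alpha\lor\beta)\subseteq K\bullet\alpha\cup K\bullet\beta$ & $f(A)\subseteq f(A\cup B)$ or $f(B)\subseteq f(A\cup B)$ & (DR)\\
\bottomrule
\end{tabular}
\end{center}
The two forms agree because $\gamma\in K\bullet\alpha$ iff $f(A)\subseteq\Mod{\gamma}$. In particular, Disjunctive Overlap says that every superset of $f(A)\cup f(B)$ includes $f(A\cup B)$, and Disjunctive Rationality says that every superset of $f(A\cup B)$ includes $f(A)$ or includes~$f(B)$. In both cases it suffices to test the smallest superset.

\section{Biorder-based Revision}\label{sec:bob}

\subsection{BOB Revision}

A \emph{biorder} is a binary relation $\preceq$ on~$\U$ satisfying the Ferrers condition:
\begin{equation}\label{eq:ferrers}
\text{if }v\preceq u\text{ and }v'\preceq u',\text{ then }v\preceq u'\text{ or }v'\preceq u.
\end{equation}

\begin{definition}[BOB Revision]\label{def:bob}
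An operator $\bullet$ is a \textbf{BOB revision operator} if for each $K$ there is a biorder $\preceq$, anchored on $\Mod{K}$, such that each $K\bullet\alpha$ is the belief set whose models are $\opt(\Mod{\alpha},\preceq)$.
\end{definition}

The main theorem is Theorem~3 of~\cite{BV}.

\begin{restatable}{theorem}{MainTheorem}\label{thm:main}
Over finitely many atoms, an operator on consistent belief sets is a BOB revision operator exactly when Tautology, Closure, Success, Inclusion, Extensionality, Disjunctive Overlap and Disjunctive Rationality all hold for it. Inclusion may be omitted from this list.
\end{restatable}

Our completeness proof rests on one definition and one lemma.

\begin{definition}[Range]
Given a selection function~$f$, a \textbf{range} of a valuation~$v$ is an inclusion-maximal set $A\subseteq\U$ such that $v\in f(A)$.
\end{definition}

\begin{restatable}{lemma}{ChainLemma}\label{lem:chain}
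Let $f$ satisfy (DR). If $A$ is a range of~$v$ and $B$ is a range of~$w$, then $B\subseteq A$ or $A\subseteq B$.
\end{restatable}

The case $v=w$ shows that each valuation has at most one range. Write $R(v)$ for the range of~$v$, and put $R(v)=\emptyset$ if $v$ is never selected. The relation that represents~$f$, which we call its \emph{canonical biorder}, is
\begin{equation}\label{eq:canon}
v\preceq u\quad\text{iff}\quad u\in R(v).
\end{equation}
Thus a model of the input is selected exactly when its range covers all models of the input.

\begin{example}
Take atoms $p,q$, with a bar marking a false atom, and let $K=\Cn(\{\lnot p\land\lnot q\})$. The operator given by Example~3 of~\cite{BV} has
\[
R(\bar p\bar q)=\U,\qquad R(pq)=\{pq,\bar p\bar q\},\qquad R(p\bar q)=R(\bar pq)=\emptyset.
\]
Neither model of $p$ has a range covering $\Mod{p}$, so $K\bullet p$ is inconsistent. The range of $pq$ does cover $\Mod{p\land q}$, so the stronger input $p\land q$ gives a consistent result.
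\end{example}

Theorem~\ref{thm:main} does not need lower and upper ranks. If they are wanted, they can be obtained by counting.

\begin{restatable}{proposition}{RankProposition}\label{prop:ranks}
For a BOB revision operator and a belief set~$K$, put $\ell(v)=|\U\setminus R(v)|$ and $h(u)=\max\{\ell(w)\mid u\in R(w)\}$. Then the canonical biorder satisfies $v\preceq u$ iff $\ell(v)\leq h(u)$.
\end{restatable}

\subsection{IOB, ZTBOB and TBOB Revision}

A valuation $z$ is \emph{dissonant} if $z\not\preceq z$. An \emph{interval order} is a biorder without dissonant valuations. A biorder is \emph{$z$-transitive} if $u\preceq v\preceq z$ implies $u\preceq z$ whenever $z$ is dissonant. Requiring the biorders in Definition~\ref{def:bob} to be interval orders, $z$-transitive or transitive gives the \emph{IOB}, \emph{ZTBOB} and \emph{TBOB} revision operators, respectively. The matching postulates are these.

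\begin{description}
\item[Consistency] If $\alpha$ is consistent, so is $K\bullet\alpha$.\\
That is, $A\neq\emptyset$ implies $f(A)\neq\emptyset$.
\item[Consistent Cautious Monotony (CCM)] If $K\bullet\alpha$ is consistent and contains~$\beta$, then $K\bullet\alpha\subseteq K\bullet(\alpha\land\beta)$.\\
That is, $\emptyset\neq f(A)\subseteq B$ implies $f(A\cap B)\subseteq f(A)$.
\item[Subexpansion] If $\lnot\beta\notin K\bullet\alpha$, then $\Cn(K\bullet\alpha\cup\{\beta\})\subseteq K\bullet(\alpha\land\beta)$.\\
That is, $f(A)\cap B\neq\emptyset$ implies $f(A\cap B)\subseteq f(A)\cap B$.
\end{description}

A single observation handles both kinds of transitivity.

\begin{restatable}{lemma}{TripleLemma}\label{lem:triple}
Let $f$ be a selection function of a BOB revision operator, with canonical biorder~$\preceq$. Suppose $u\preceq v\preceq w$ and $u\not\preceq w$. Put $A=\{u,v,w\}$ and $B=\{u,v\}$. Then $v\in f(A)$ and $u\in f(B)\setminus f(A)$.
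\end{restatable}

It leads to Theorems 2, 4 and~5 of~\cite{BV}.

\begin{restatable}{theorem}{SubclassTheorem}\label{thm:sub}
A BOB revision operator is (i)~IOB iff it satisfies Consistency, (ii)~ZTBOB iff it satisfies CCM, and (iii)~TBOB iff it satisfies Subexpansion. In each case the canonical biorders are of the required kind.
\end{restatable}

\section{Non-prioritised Revision}\label{sec:npr}

An agent may prefer to ignore an input that would make its beliefs inconsistent.

\begin{definition}[BOB NPR]
The \textbf{BOB NPR operator} generated by a BOB revision operator $\bullet$ is given by $K\circ\alpha=K\bullet\alpha$ when $K\bullet\alpha$ is consistent, and $K\circ\alpha=K$ otherwise. \textbf{ZTBOB NPR} and \textbf{TBOB NPR} operators are those generated by ZTBOB and TBOB revision operators.
\end{definition}

Call $\alpha$ \emph{credible} if $\alpha\in K\circ\alpha$. We need the following postulates, whose numbers are those of~\cite{BV}.

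\begin{description}
\item[Strong Consistency] $K\circ\alpha$ is consistent for every~$\alpha$.
\item[Relative Success] If $\alpha$ is not credible, then $K\circ\alpha=K$.
\item[P11] If $\alpha\lor\beta$ is credible, then $\alpha$ or $\beta$ is credible.
\item[P12] If $\alpha\lor\beta$ is credible and $\beta$ is not, then $K\circ\alpha\subseteq K\circ(\alpha\lor\beta)$.
\item[P12+] As P12, with equality in the conclusion.
\item[P13] If $\alpha$ and $\beta$ are credible, then $K\circ(\alpha\lor\beta)\subseteq K\circ\alpha\cup K\circ\beta$.
\item[Disjunctive Monotony] If $\lnot\beta\notin K\circ\alpha$, then $K\circ(\alpha\lor\beta)\subseteq K\circ\beta$.
\end{description}

\begin{restatable}{theorem}{NPRTheorem}\label{thm:npr}
(i)~The BOB NPR operators are characterised by Tautology, Closure, Inclusion, Extensionality, Strong Consistency, Relative Success, Disjunctive Overlap and P11--P13. (ii)~Replacing P12 by P12+ characterises the ZTBOB NPR operators. (iii)~Adding Disjunctive Monotony to the list in~(ii) characterises the TBOB NPR operators.
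\end{restatable}

These are Theorems 6--8 of~\cite{BV}, with one adjustment. The statements there name Consistency, while the completeness proof uses Strong Consistency. The stronger form is needed: an AGM revision operator satisfies Consistency and all the other listed postulates, but its result on input~$\bot$ is inconsistent, so it is not a BOB NPR operator.

\section{Credibility-limited Revision}\label{sec:cl}

In credibility-limited revision~\cite{HFCF}, an operator $\ast$ satisfying Success and Consistency is paired with a set of sentences $\Cred_K$ for each~$K$. The pair \emph{generates} the operator that returns $K\ast\alpha$ if $\alpha\in\Cred_K$, and $K$ otherwise. Following~\cite{BV}, the pair is a \emph{CL structure} if:
\begin{description}
\item[C1] $K\subseteq\Cred_K$.
\item[C2] $\Cred_K$ is closed under logical equivalence.
\item[C3] If $\alpha\lor\beta\in\Cred_K$, then $\alpha\in\Cred_K$ or $\beta\in\Cred_K$.
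\item[C4$'$] If $\alpha,\beta\in\Cred_K$, then $\alpha\lor\beta\in\Cred_K$.
\item[C5] If $\alpha\in\Cred_K$ and $\lnot\beta\notin K\ast\alpha$, then $\alpha\land\beta\in\Cred_K$.
\end{description}
We call the structure \emph{proper} if $\bot\notin\Cred_K$ for all~$K$. By an \emph{AGM revision operator} we mean one given by total preorders as in Definition~\ref{def:bob}. Total preorders are exactly the transitive interval orders, since totality and transitivity imply~\eqref{eq:ferrers}, while reflexivity and~\eqref{eq:ferrers} imply totality.

\begin{restatable}{theorem}{CLTheorem}\label{thm:cl}
The ZTBOB NPR operators are exactly those generated by proper CL structures in which $\ast$ is an IOB revision operator. The TBOB NPR operators are exactly those generated by proper CL structures in which $\ast$ is an AGM revision operator.
\end{restatable}

These are Theorems 9 and~10 of~\cite{BV}, with properness added. It cannot be dropped: if $\ast$ is an AGM revision operator and each $\Cred_K$ contains all sentences, the pair is a CL structure that generates $\ast$ itself.

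\section{Related Work}\label{sec:related}

The closest work is that of Booth and Varzinczak~\cite{BV}, to whom all the characterisations above are due. Their proof of Theorem~\ref{thm:main} starts from $U_{-1}=\emptyset$ and $V_{-1}=\U$ and iterates
\[
U_{i+1}=U_i\cup f(V_i),\qquad V_{i+1}=\bigcup\{Y\subseteq\U\mid f(Y)\nsubseteq U_{i+1}\}.
\]
It requires a stopping rule, an extra level for valuations that are never selected, a check that every valuation receives an upper rank, and an argument about the least $i$ with $\Mod{\alpha}\nsubseteq V_i$. Their treatment of transitivity also uses a normal form for pairs of rankings, obtained by a second recursion. Our proofs need none of these steps. We do reuse their translations between $\bullet$ and~$\circ$, their way of turning a biorder into an interval order, and their idea of testing transitivity on three valuations.

Interval orders were applied to contraction by Rott~\cite{Rott} and to conditional inference by Booth and Varzinczak~\cite{BV21}. Freund~\cite{Freund} gave a representation theorem for preferential consequence relations satisfying Disjunctive Rationality. Those relations obey Cautious Monotony, which BOB revision need not. The passage from logical postulates to selection functions is standard; see, for example, Lehmann~\cite{Lehmann}.

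Several of our ingredients are classical in choice theory. Relation~\eqref{eq:canon} holds iff $v$ is selected from some set containing~$u$, so it is the revealed preference relation, as in Richter~\cite{Richter}. The description of biorders by nested sets is well known, as is their numerical representation~\cite{DDF,ABM}, of which Proposition~\ref{prop:ranks} is an instance. Choice by interval orders and biorders is studied by Fishburn~\cite{Fishburn} and by Aleskerov, Bouyssou and Monjardet~\cite{ABM}. We have not compared our argument line by line with the proofs in those two works, and we claim no priority for the underlying statement about choice functions.

The standard method of that literature, going back to Sen~\cite{Sen}, would also avoid rankings. One defines the relation by choices from pairs and derives Sen's contraction and expansion properties. One then recovers $f(A)$ by iterating expansion over the pairs in~$A$, and verifies the Ferrers condition by a separate argument on four valuations. Taking maximal sets removes the iteration and merges the two uses of Disjunctive Rationality. The case $v=w$ of Lemma~\ref{lem:chain} does the work of expansion, and the case $v\neq w$ gives the Ferrers condition.

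\section{Concluding Remarks}

For finitely many atoms and consistent belief sets, we have given (\emph{i})~a proof of the representation theorem for BOB revision whose completeness part applies each disjunctive postulate once, (\emph{ii})~ranking-free proofs for the three subclasses, and (\emph{iii})~such proofs for the non-prioritised and credibility-limited versions, with the rejection of contradictory inputs made explicit.

The main proof uses finiteness twice: every set of valuations is definable, and every valuation that is ever selected has a range. Both can fail with infinitely many atoms, and it remains to be seen what should replace ranges there.

\begin{thebibliography}{99}
\bibitem{AGM} C.~Alchourr\'on, P.~G\"ardenfors and D.~Makinson. On the logic of theory change: Partial meet contraction and revision functions. \emph{Journal of Symbolic Logic} 50:510--530, 1985.
\bibitem{ABM} F.~Aleskerov, D.~Bouyssou and B.~Monjardet. \emph{Utility Maximization, Choice and Preference}. Springer, 2nd edition, 2007.
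\bibitem{BV21} R.~Booth and I.~Varzinczak. Conditional inference under disjunctive rationality. In \emph{Proceedings of AAAI}, 2021.
\bibitem{BV} R.~Booth and I.~Varzinczak. Interval orders, biorders and credibility-limited belief revision. arXiv:2604.27156, 2026.
\bibitem{DDF} J.-P.~Doignon, A.~Ducamp and J.-C.~Falmagne. On realizable biorders and the biorder dimension of a relation. \emph{Journal of Mathematical Psychology} 28:73--109, 1984.
\bibitem{Fishburn} P.~C.~Fishburn. Semiorders and choice functions. \emph{Econometrica} 43:975--977, 1975.
\bibitem{Freund} M.~Freund. Injective models and disjunctive relations. \emph{Journal of Logic and Computation} 3:231--247, 1993.
\bibitem{HFCF} S.~O.~Hansson, E.~Ferm\'e, J.~Cantwell and M.~Falappa. Credibility limited revision. \emph{Journal of Symbolic Logic} 66:1581--1596, 2001.
\bibitem{KM} H.~Katsuno and A.~Mendelzon. Propositional knowledge base revision and minimal change. \emph{Artificial Intelligence} 52:263--294, 1991.
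\bibitem{Lehmann} D.~Lehmann. Nonmonotonic logics and semantics. \emph{Journal of Logic and Computation} 11:229--256, 2001.
\bibitem{Richter} M.~K.~Richter. Revealed preference theory. \emph{Econometrica} 34:635--645, 1966.
\bibitem{Rott} H.~Rott. Four floors for the theory of theory change: The case of imperfect discrimination. In \emph{Proceedings of JELIA}, 2014.
\bibitem{Sen} A.~K.~Sen. Choice functions and revealed preference. \emph{Review of Economic Studies} 38:307--317, 1971.
\end{thebibliography}

\section*{Appendix: Proofs}

Every postulate concerns one initial belief set at a time, so we fix~$K$ throughout.

\subsection*{The Main Theorem}

\ChainLemma*
\begin{proof}[Proof of Lemma~\ref{lem:chain}]
By (DR), $v\in f(A\cup B)$ or $w\in f(A\cup B)$. By maximality, $A\cup B=A$ in the first case and $A\cup B=B$ in the second.
\end{proof}

\MainTheorem*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
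\emph{(Soundness)} Closure, Extensionality, (T) and (S) hold by definition, and (I) and (DO) follow from~\eqref{eq:her}. If (DR) fails, there are $v\in\opt(A)$ and $v'\in\opt(B)$, neither of them in $\opt(A\cup B)$. So $v\not\preceq u'$ for some $u'\in B$, and $v'\not\preceq u$ for some $u\in A$. As $v\preceq u$ and $v'\preceq u'$, this contradicts~\eqref{eq:ferrers}.

\smallskip\noindent
\emph{(Completeness)} By Closure and Extensionality there is a selection function~$f$, and it satisfies (T), (S), (DO) and~(DR). By Lemma~\ref{lem:chain}, the sets $R(v)$ are well defined and form a chain. If $u\in R(v)$ and $u'\in R(v')$, the larger of these two sets contains both $u$ and~$u'$. Hence the relation $\preceq$ in~\eqref{eq:canon} is a biorder. We claim that
\begin{equation}\label{eq:key}
v\in f(A)\quad\text{iff}\quad v\in A\subseteq R(v).
\end{equation}
If $v\in f(A)$, then $v\in A$ by~(S), and $A$ extends to a range of~$v$ because $\U$ is finite. Conversely, let $v\in A\subseteq R(v)$. Then $R(v)$ is non-empty, so it is the range of~$v$, and (DO) gives
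\[
v\in f(R(v))\subseteq f(A)\cup f(R(v)\setminus A).
\]
By (S), $v\notin f(R(v)\setminus A)$, so $v\in f(A)$.

The right side of~\eqref{eq:key} says that $v\in\opt(A,\preceq)$. Thus $f(A)=\opt(A,\preceq)$ for all~$A$, and $\preceq$ is anchored on $\Mod{K}$ by~(T).
\end{proof}

\subsection*{Ranks and Subclasses}

Note that a non-empty $R(v)$ contains~$v$, by~(S). So in the canonical biorder, $v\preceq u$ implies $v\preceq v$.

\RankProposition*
\begin{proof}[Proof of Proposition~\ref{prop:ranks}]
Any model of $K$ has range~$\U$, so $h$ is well defined. If $u\in R(v)$, then $\ell(v)\leq h(u)$ by definition. If $\ell(v)\leq h(u)$, there is $w$ with $u\in R(w)$ and $|R(w)|\leq|R(v)|$. These two sets are comparable, so $u\in R(w)\subseteq R(v)$.
\end{proof}

\TripleLemma*
\begin{proof}[Proof of Lemma~\ref{lem:triple}]
We have $\{u,v\}\subseteq R(u)$, $\{v,w\}\subseteq R(v)$ and $w\notin R(u)$. Lemma~\ref{lem:chain} therefore gives $R(u)\subseteq R(v)$. So $A\subseteq R(v)$, $B\subseteq R(u)$ and $A\nsubseteq R(u)$. Now apply~\eqref{eq:key}.
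\end{proof}

\SubclassTheorem*
\begin{proof}[Proof of Theorem~\ref{thm:sub}]
\emph{(Soundness)} Let $f(A)=\opt(A,\preceq)$ for a biorder~$\preceq$. Write a non-empty set $W$ as a union of singletons and apply (DR) repeatedly. This gives $z\in W$ with $f(\{z\})\subseteq f(W)$. Consequently,
\begin{equation}\label{eq:diss}
\text{if }W\neq\emptyset\text{ and }f(W)=\emptyset,\text{ then }W\text{ contains a dissonant valuation.}
\end{equation}
This proves Consistency for interval orders.

For the other two postulates, the antecedent supplies some $v\in f(A)\cap B$. Let $u\in f(A\cap B)$. We must show $u\in f(A)$. We have $u\preceq v\preceq w$ for all $w\in A$, which settles Subexpansion when $\preceq$ is transitive.

For CCM, let $\preceq$ be $z$-transitive and $f(A)\subseteq B$, and suppose $u\notin f(A)$. Then $W=\{w\in A\mid u\not\preceq w\}$ is non-empty and disjoint from~$B$. Since $u\in f(A\setminus W)$ but $u\notin f(A)$, (DR) gives $f(W)\subseteq f(A)\subseteq B$. Hence $f(W)=\emptyset$, and by~\eqref{eq:diss} some $z\in W$ is dissonant. Now $u\preceq v\preceq z$ gives $u\preceq z$, contradicting $z\in W$.

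\smallskip\noindent
\emph{(Completeness)} Let $\preceq$ be the canonical biorder. Consistency gives $v\in f(\{v\})$, and so $v\preceq v$, for all~$v$. Next, suppose $u\preceq v\preceq w$ and $u\not\preceq w$, and take $A,B$ from Lemma~\ref{lem:triple}. Then $f(A)\cap B\neq\emptyset$ and $f(A\cap B)\nsubseteq f(A)$, so Subexpansion fails. If $w$ is dissonant, then also $f(A)\subseteq B$, so CCM fails.
\end{proof}

\subsection*{Non-prioritised and Credibility-limited Revision}

\NPRTheorem*
\begin{proof}[Proof of Theorem~\ref{thm:npr}]
In both directions $\circ$ satisfies Closure and Extensionality. Let $g$ be its selection function, and call $A$ credible if $g(A)\subseteq A$. The postulates translate as in Section~\ref{sec:postulates}. In particular, the conclusion of P12 is $g(A\cup B)\subseteq g(A)$, and Disjunctive Monotony says that $g(A)\cap B\neq\emptyset$ implies $g(B)\subseteq g(A\cup B)$.

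\smallskip\noindent
\emph{(Soundness)} Let $f(A)=\opt(A,\preceq)$ be the selection function of the generating operator. If $f(A)=\emptyset$, then $g(A)=\Mod{K}$ is non-empty and, by~(I), disjoint from~$A$. So $A$ is credible iff $f(A)\neq\emptyset$. Also $f(A)\subseteq g(A)$, with equality for credible~$A$. Tautology, Inclusion, Strong Consistency and Relative Success are now immediate.

If $A\cup B$ is credible, then $\emptyset\neq g(A\cup B)\subseteq f(A)\cup f(B)$. This gives P11, P12, and (DO) for~$g$ in this case. If $A\cup B$ is not credible, then by (DR) one of $A,B$ is not credible, so $g(A\cup B)=\Mod{K}\subseteq g(A)\cup g(B)$. This also shows that a union of two credible sets is credible, so P13 is an instance of (DR) for~$f$.

For (ii), let $A\cup B$ be credible and $B$ not. Then $\emptyset\neq f(A\cup B)\subseteq f(A)\subseteq A$, and CCM gives $f(A)=f(A\cup B)$. Hence P12+ holds.

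For (iii), let $\preceq$ be transitive and $v\in g(A)\cap B$. Since $g(A)$ is $\opt(A)$ or $\opt(\U)$, we have $v\preceq w$ for all $w\in A$. Each $u\in f(B)$ has $u\preceq v$, so $f(B)\subseteq f(A\cup B)$. This suffices if $f(B)\neq\emptyset$. If $f(B)=\emptyset$, any $u\in f(A\cup B)$ would lie in~$A$ by~\eqref{eq:her}. Then $v\preceq u\preceq w$ for all $w\in B$, which would put $v$ in~$f(B)$. So $f(A\cup B)=\emptyset$, and $g(B)=\Mod{K}=g(A\cup B)$.

\smallskip\noindent
\emph{(Completeness)} Put $f(A)=g(A)$ if $A$ is credible, and $f(A)=\emptyset$ otherwise. Clearly $f$ satisfies (T) and~(S). Condition (DO) is trivial unless $A\cup B$ is credible. In that case P11 makes at least one of $A,B$ credible. Use (DO) for $g$ if both are, and P12 if only one is. Condition (DR) is trivial unless $A$ and $B$ are both credible. In that case $g(A\cup B)\subseteq g(A)\cup g(B)\subseteq A\cup B$, so $A\cup B$ is credible and P13 gives~(DR). By Theorem~\ref{thm:main}, $f$ defines a BOB revision operator. It generates $\circ$ by Strong Consistency and Relative Success.

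Suppose the canonical biorder of $f$ has $u\preceq v\preceq w$ and $u\not\preceq w$, and take $A,B$ from Lemma~\ref{lem:triple}. Both sets are credible, $g(A)\cap B\neq\emptyset$, and $g(B)\nsubseteq g(A)=g(A\cup B)$. So Disjunctive Monotony fails. If $w$ is dissonant, then $\{w\}$ is not credible while $A=B\cup\{w\}$ is, so P12+ fails.
\end{proof}

\CLTheorem*
\begin{proof}[Proof of Theorem~\ref{thm:cl}]
In view of C2, we treat $\Cred_K$ as a family of subsets of~$\U$.

\smallskip\noindent
\emph{(From CL structures to NPR)} Let $e$ be the selection function of~$\ast$. Put $f(A)=e(A)$ for $A\in\Cred_K$, and $f(A)=\emptyset$ otherwise. Then (S) is clear, and (T) holds because $\U\in\Cred_K$ by~C1. Condition (DR) is trivial unless $A,B\in\Cred_K$, when it follows from C4$'$ and (DR) for~$e$. For (DO), let $v\in f(A\cup B)$, say with $v\in A$. Then $e(A\cup B)$ meets~$A$, so $A\in\Cred_K$ by~C5, and $v\in e(A)=f(A)$ by~\eqref{eq:her}. Thus $f$ defines a BOB revision operator. By properness and Consistency, $f(A)\neq\emptyset$ iff $A\in\Cred_K$, so this operator and the CL structure generate the same~$\circ$.

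CCM and Subexpansion each pass from $e$ to~$f$, because their antecedents force $f(A)=e(A)$, and always $f(A\cap B)\subseteq e(A\cap B)$. Interval orders are vacuously $z$-transitive and total preorders are transitive, so Theorem~\ref{thm:sub} gives both claims.

\smallskip\noindent
\emph{(From NPR to CL structures)} Let $\circ$ be generated by a ZTBOB revision operator with selection function~$f$. Its canonical biorder $\preceq$ is $z$-transitive by Theorem~\ref{thm:sub}. Let $Z$ be the set of dissonant valuations, and define $v\sqsubseteq u$ iff $u\in R(v)\cup Z$. This relation is reflexive and the sets $R(v)\cup Z$ form a chain, so it is an interval order.

Put $e(A)=\opt(A,\sqsubseteq)$, so that $f(A)\subseteq e(A)$. Suppose $v\in f(A)$ and $u\in e(A)$. Then $u\preceq w$ for all $w\in A\setminus Z$, and in particular $u\preceq v$. For $z\in A\cap Z$, we get $u\preceq z$ from $u\preceq v\preceq z$. Hence $e(A)=f(A)$ whenever $f(A)\neq\emptyset$. Taking $A=\U$ shows that $\sqsubseteq$ is anchored on $\Mod{K}$, so $e$ defines an IOB revision operator~$\ast$.

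Let $\Cred_K=\{A\mid f(A)\neq\emptyset\}$. The resulting pair generates~$\circ$. Properness, C1, C3, C4$'$ and C5 follow from (S), (I), (DO), (DR) and~\eqref{eq:her} for~$f$, respectively.

Finally, in the TBOB case $\preceq$ is transitive by Theorem~\ref{thm:sub}. Let $u\sqsubseteq v\sqsubseteq w$. If $w\in Z$, then $u\sqsubseteq w$. Otherwise $v\preceq w$, so $v\notin Z$, so $u\preceq v$, and hence $u\preceq w$. Thus $\sqsubseteq$ is a total preorder and $\ast$ is an AGM revision operator.
\end{proof}

\end{document}
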